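# Convoys and Buffer Length in Swarming-based Live Streaming on Sparse Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the buffer needed for playback continuity tending to one in the swarming model of KhudaBukhsh et al., without a mean-field approximation. The $M$ peers form a uniform random graph with prescribed bounded degrees, all at least three, and mean forward degree $\nu$. The server feeds one fixed peer, and each link runs at $\varsigma>1$ times the stream rate. We give buffer lengths to first order as $M\to\infty$. No strategy can do with less than $\log M/(\varsigma(\nu-1))$, the spreading time of an isolated chunk. Earliest deadline first (EDF) has a sharp threshold at $\log M/((\varsigma-1)\log\nu)$, and latest deadline first (LDF) needs at least $\log M/(\varsigma\log\nu)$. An LDF swarm with a small positive proportion of EDF peers, however, comes arbitrarily close to the single-chunk bound.

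## 1 Introduction

In peer-to-peer live streaming, the buffer length is the delay between an event and its playback. It depends on which chunk a peer requests when a neighbour has several to offer. The two basic rules are *earliest deadline first* (EDF), which takes the oldest, and *latest deadline first* (LDF), which takes the newest.

KhudaBukhsh, Rückert, Wulfheide, Hausheer and Koeppl [10] model such a swarm on a random graph. They propose SchedMix, in which peers of high degree play LDF and the others play EDF, and they support it by mean-field equations and simulations. They obtain a buffer formula only for pure LDF, and only in the mean field.

We ask whether peers following these two rules can deliver a whole stream as fast as the network delivers a single chunk. We treat random graphs with prescribed degrees in $\{3,\dots,\Delta\}$, a server that stays with one peer, and link rate $\varsigma>1$. Let $\nu$ be the mean forward degree, and let $\nu_E$ and $\nu_L$ be the parts of it contributed by EDF and LDF peers. Put $\lambda=\varsigma(\nu-1)$. Writing the buffer needed for continuity tending to one as $b\log M$, we prove the following.

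| Strategy | Buffer constant |
|---|---|
| Any | $b\ge 1/\lambda$ |
| Pure EDF | $b=1/((\varsigma-1)\log\nu)$ |
| Pure LDF | $1/(\varsigma\log\nu)\le b\le 1/((\sqrt\varsigma-1)^2\log\nu)$ |
| Mixed, with $\nu_E>0$ and $\nu_L>1$ | $b\le(1+C(\varsigma)\nu_E)/\lambda$ |

The first row is a standard estimate. Our contribution has two parts. (1) Both pure strategies are tied to the hop distance $\log_\nu M$, and miss the single-chunk time by a factor of at least $(\nu-1)/\log\nu$. (2) Mixtures recover the single-chunk time as $\nu_E\downarrow0$. The buffer constant is therefore discontinuous at pure LDF. It also follows that SchedMix is asymptotically optimal among all chunk selection strategies as the degree of its strong peers grows.

Section 2 describes the model and Section 3 contains the analysis. Section 4 reviews related work and Section 5 discusses limitations. The lemmas are proved in the Appendix.

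## 2 Model

Limits are taken as $M\to\infty$ with the other parameters fixed, and *whp* means with probability tending to one. Paths are self-avoiding. The volume $\operatorname{vol}(S)$ of a set of peers is the sum of their degrees.

### 2.1 The approach

An isolated chunk spreads along the rare paths whose clocks ring in quick succession. Chunks forced to travel in a fixed order form a *convoy*. A long convoy cannot use these paths, because a path is very unlikely to be fast for all its members. Both pure strategies create convoys. In a mixed population, a chunk can pass older chunks at LDF peers and newer chunks at EDF peers, and we show that whp it breaks free.

### 2.2 The network

Each peer has a degree $k\in\{3,\dots,\Delta\}$ and a label $a\in\{E,L\}$. The proportion of peers of type $(k,a)$ converges to $\pi(k,a)$. The network is uniform among the simple graphs with these degrees. Set
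$$q(k,a)=\frac{k\pi(k,a)}{\sum_{k',a'}k'\pi(k',a')},\qquad \nu_a=\sum_k(k-1)q(k,a),\qquad \nu=\nu_E+\nu_L\ge2 .$$

The *pairing model* matches the $H$ half-edges uniformly at random. Its probability of being simple has a positive limit [3], so statements that hold whp transfer to our network. The distance between two uniformly chosen peers is $(1+o(1))\log_\nu M$ whp [8, Chapter 7].

**Lemma 1.** *Fix $\gamma,\eta\in(0,1)$. There is a constant $C_0$ such that whp:*

*(a) every ball of radius $r\le\log M/(2\log\Delta)$ has at most $(\nu+\gamma)^r\log^3M$ peers;*

*(b) every connected set $S$ with $|S|\le M^{1-\eta}$ spans at most $|S|+C_0(1+|S|/\log M)$ edges;*

*(c) at least $\operatorname{vol}(S)/100$ edges leave every set $S$ with $\log^2M\le\operatorname{vol}(S)\le H/2$.*

### 2.3 The peer-to-peer communication system

The server chooses a uniform peer, the *source*, and keeps it. This is the case $\varepsilon=0$ of [10]. Chunk $j\in\mathbb Z$ reaches the source at time $j$, is *live* during $[j,j+n)$, and is then played and deleted. We do not count the buffer position that [10] reserves for the server.

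Each edge gives two directed links, with independent Poisson clocks of rate $\varsigma$. **We assume $\varsigma>1$ throughout.** When $u\to v$ rings, $v$ downloads one live chunk that $u$ holds and $v$ lacks, if there is one. An EDF peer takes the oldest and an LDF peer the newest. Under the *mixed strategy* each peer follows its label. The pure strategies ignore the labels.

With positive probability, the clocks of a unit interval fill all buffers in the source's component, whatever their contents. Such intervals occur arbitrarily far in the past, so the stationary swarm is a function of the graph, the source and the clocks.

Let $S_j(t)$ be the set of peers that have received chunk $j$ by time $t$. It is connected and, for $t\ge j$, contains the source. We write
$$n=\lceil x\log M\rceil,\qquad p=\mathrm E|S_0(n)|/M ,$$
so that $p$ is the playback continuity. The buffer constant is
$$b=\inf\{x_0:\ p\to1\text{ for every }x>x_0\}.$$

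A path is *traversed* during an interval if its links ring there in order.

**Lemma 2.** *In the pairing model, suppose that $O(\log M)$ edges have been exposed, and fix an interval of length $t=O(\log M)$. The expected number of traversed paths of unexposed edges from a given peer is at most $M^{o(1)}e^{\lambda t}$. For paths ending at another given peer, it is at most $M^{-1+o(1)}e^{\lambda t}$.*

A chunk moves only along traversed paths. Hence, for $t=O(\log M)$,
$$\mathrm E|S_j(j+t)|\le M^{o(1)}e^{\lambda t}.\tag{1}$$
This proves our benchmark.

**Result 1.** *If $x<1/\lambda$, then $p\to0$ under every chunk selection strategy.*

## 3 Analysis of the buffer requirement

### 3.1 Paths as tandem queues

Take a path with $r$ links and release times $A_1\le A_2\le\cdots$. Put $D(m,0)=A_m$ and $D(0,i)=-\infty$, and define
$$D^-(m,i)=\max\{D(m-1,i),D(m,i-1)\},\qquad D(m,i)=D^-(m,i)+w(m,i),\tag{2}$$
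where $w(m,i)$ is the wait from $D^-(m,i)$ to the next ring of link $i$. If the release times are independent of the path's clocks, the weights $w(m,i)$ are independent exponentials of rate $\varsigma$.

Write $D^t$ for the case $A_m\equiv t$. Then $\varsigma(D^t(m,r)-t)$ has the law of the last-passage time $G(m,r)$, the largest weight of a monotone path through an $m\times r$ array of independent unit exponentials [6]. This is also the law of the largest eigenvalue of a complex Wishart matrix [9, Proposition 1.4]. Put $g(m,r)=(\sqrt m+\sqrt r)^2$. By [11, Theorem 2], for each $\gamma\in(0,1)$ there are $C,c_\gamma>0$ such that, for all $m,r\ge1$,
$$\mathrm P\big(G\ge(1+\gamma)g\big)\le Ce^{-c_\gamma\sqrt{mr}},\qquad \mathrm P\big(G\le(1-\gamma)g\big)\le Ce^{-c_\gamma mr}.\tag{3}$$

Call a family of nondecreasing functions $f_v(t)\in\mathbb Z\cup\{\infty\}$ *admissible* if $f_v$ increases whenever a link $u\to v$ rings while $f_u>f_v$.

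**Lemma 3.** *Consider a path $v_0,\dots,v_r$.*

*(a) If $m$ chunks travel along the whole path after time $t$, the last arrives no earlier than $D^t(m,r)$.*

*(b) Let $f$ be admissible. If $f_{v_i}(A_1)\ge a$ for all $i$ and $f_{v_0}(A_m)\ge a+m$ for all $m$, then $f_{v_r}(D(m,r))\ge a+m$.*

We use three admissible families.

- The *level* $h_v(t)=\lfloor t\rfloor-n+\#\{\text{live chunks held by }v\}$.
- During the life of a chunk $j$, the level with its value replaced by $\infty$ once $v$ has received $j$.
- Under pure LDF and during $[0,n)$, the number $h_v^+$ of chunks $j\ge1$ held by $v$, replaced by $\infty$ once $v$ has received chunk $0$.

For a path of length $r$ from the source to $v$, put
$$W_v(j)=\sup_{l\le j}D^l(j-l+1,r).$$
This is the solution of (2) with chunk $l$ released at time $l$. By (3), the supremum is almost surely finite and attained. Applying Lemma 3(b) from a past time at which all buffers are full gives
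$$h_v(W_v(j))\ge j.\tag{4}$$

### 3.2 Pure EDF strategy

**Result 2.** *Under pure EDF, $p\to0$ if $x(\varsigma-1)\log\nu<1$, and $p\to1$ if $x(\varsigma-1)\log\nu>1$.*

The lower bound rests on the following lemma, which allows the members of a convoy to take different routes.

**Lemma 4.** *Fix $\gamma,\eta\in(0,1/2)$. There are $\delta_0,L_0>0$ such that the following holds on all large graphs satisfying Lemma 1(a) and (b). Let $T\le\delta_0\log M$, $L\ge L_0$ and $\rho\ge0$ satisfy $(1-\gamma)g(L,\rho)\ge\varsigma T$. Suppose that at time $t$ none of $L$ given chunks has been received outside a connected set $S$, which contains the source and has $|S|\le M^{1-2\eta}$. Given the past, the expected number of peers that have received all $L$ chunks by time $t+T$ is at most*
$$|S|(\nu+\gamma)^\rho\log^5M .$$

*Proof of Result 2.* If chunks $i<j$ are both live at time $t$, then $S_j(t)\subseteq S_i(t)$. Indeed, by induction a sender of $j$ also holds $i$, and an EDF receiver lacking $i$ would not choose $j$.

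Suppose that $x(\varsigma-1)\log\nu>1$. Take a shortest path, of length $r=(1+o(1))\log_\nu M$, from the source to a uniform peer $z$. For small $\gamma$, a union bound in (3) gives whp
$$W_z(0)\le\sup_{m\ge1}\Big(1-m+\frac{1+\gamma}{\varsigma}g(m,r)\Big)\le1+\frac{r}{\varsigma/(1+\gamma)-1}<n .$$
The middle step is the Cauchy–Schwarz inequality. By (4) and the nesting of the sets $S_j$, peer $z$ receives chunk $0$.

Now suppose that $x(\varsigma-1)\log\nu<1$. Put
$$T=\lfloor\delta\log M\rfloor,\qquad L=\lfloor T/\varsigma\rfloor,\qquad \rho=\big(\sqrt{\varsigma T/(1-\gamma)}-\sqrt L\big)^2 .$$
The limit of $\rho/(T-L)$ does not depend on $\delta$, and tends to $\varsigma-1$ as $\gamma\downarrow0$. We can therefore fix $\gamma,\eta$ so that $(\nu+\gamma)^{n\rho/(T-L)}\le M^{1-3\eta}$ for large $M$. Then fix $\delta\le\delta_0$ with $\delta<x$ and $2\Delta\varsigma\delta<\eta$.

Let $N$ be the largest integer with $N(T-L)+T<n$. It is bounded. For $0\le m\le N$, put $j_m=(m-N)L$ and $s_m=j_0+mT$. The set $S_{j_0}(s_0)$ consists of the source.

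At time $s_m$, the chunks $j_m+1,\dots,j_{m+1}$ have not left $S_{j_m}(s_m)$. At time $s_{m+1}$ they are all live, so a holder of the last one holds them all. Applying Lemma 4 and Markov's inequality $N$ times gives whp
$$|S_0(s_N)|\le M^{o(1)}(\nu+\gamma)^{N\rho}\le M^{1-2\eta}.$$
The same estimate verifies the size hypothesis at each step. Finally, $n-s_N\le2T$. Counting paths shows that the remaining time multiplies the expected number of holders by at most $e^{2\Delta\varsigma T}\le M^\eta$. Thus $p\to0$. ∎

### 3.3 Pure LDF strategy

**Result 3.** *Under pure LDF, $\limsup p<1$ if $x\varsigma\log\nu<1$, and $p\to1$ if $x(\sqrt\varsigma-1)^2\log\nu>1$.*

*Proof.* For the second claim, apply Lemma 3(b) to the third admissible family, along a shortest path from the source to a uniform peer. The finite values of this family are below $n$. So the peer receives chunk $0$ if $D^0(n,r)<n$, which holds whp by (3).

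For the first claim, take
$$T=\lfloor\delta\log M\rfloor,\quad L=\lceil L_0\rceil,\quad \rho=\varsigma T/(1-\gamma),\quad N=\lceil n/T\rceil,\quad K=NL .$$
Choose $\gamma,\eta$ and then $\delta\le\delta_0$ so that $(\nu+\gamma)^{N\rho}\le M^{1-3\eta}$. Both $N$ and $K$ are bounded.

With probability at least $e^{-\Delta\varsigma K}$, no link out of the source rings during $[0,K]$. On this event, chunks $0,\dots,K$ are held only by the source at time $K$. From then on, LDF preserves the inclusions $S_0\subseteq S_1\subseteq\cdots\subseteq S_K$.

For $m=0,\dots,N-1$, apply Lemma 4 at time $K+mT$, with $S=S_{K-mL}$ and the $L$ chunks preceding $K-mL$. On our event this gives $|S_0(n)|\le M^{1-2\eta}$ whp. Hence $1-p\ge e^{-\Delta\varsigma K}-o(1)$. ∎

**Remark.** Near the empty buffer, the LDF differential equations of [10] grow at rate $\varsigma\sum_{k,a}kq(k,a)=\varsigma(\nu+1)$. They therefore predict $b=1/(\varsigma(\nu+1))$. In our setting the true constant is larger by a factor of at least $(\nu+1)/\log\nu$.

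### 3.4 Mixed strategy: SchedMix

**Result 4.** *For every $\varsigma>1$ there is a constant $C(\varsigma)$, independent of $\Delta$ and $\pi$, with the following property. If $\nu_E>0$ and $\nu_L>1$, then the mixed strategy has $p\to1$ for every*
$$x>\frac{1+C(\varsigma)\nu_E}{\varsigma(\nu-1)} .$$

We follow chunk $0$ through three stages. Put $t_1=\lceil\log M/\lambda\rceil$ and assume $n>t_1$. The *ball* of radius $R$ is obtained by exposing all edges at peers within distance $R-1$ of the source. Given $\tau>0$, say that $v$ is *launched at time $\sigma$* if it holds chunk $0$ at time $\sigma$ and holds no newer chunk at time $\sigma+\tau$.

First, the chunk gets ahead of all its successors at many peers.

**Lemma 5.** *Let $\nu_E>0$ and $\nu_L>1$. Given $\tau,\delta>0$ and $B\in\mathbb N$, there are $R,T$ with the following property. With probability at least $1-\delta-o(1)$, the ball of radius $R$ is a tree and $B$ distinct peers $v_i$ at distance $R$ are launched at times $\sigma_i\in[0,T]$. The pairs $(v_i,\sigma_i)$ can be chosen as functions of the ball and its clocks.*

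Second, it spreads through the LDF peers almost as if it were alone.

**Lemma 6.** *Let $\nu_L>1$ and $0<\alpha<(\nu_L-1)/(\nu-1)$. There are $\tau>0$ and a sequence $\delta_B\to0$ with the following property. Fix $R,T,B$. In the pairing model, condition on a ball of radius $R$ that is a tree, and on its clocks. Let these data determine $B$ distinct peers $v_i$ at distance $R$ and times $\sigma_i\in[0,T]$. The conditional probability that every $v_i$ is launched at $\sigma_i$, but $|S_0(t_1)|<M^\alpha$, is at most $\delta_B+o(1)$.*

Third, once a chunk has many holders, almost every peer that still misses it must be downloading faster than the stream rate. For $\theta\in(0,1)$, call a set *small* if its size is at most $M^{1-\theta+o(1)}$. Put $\varsigma'=(1+\varsigma)/2$.

**Lemma 7.** *There is $C_1=C_1(\varsigma)$ such that the following holds on graphs satisfying Lemma 1(c). Let $\alpha>1-\theta$ and $U\ge U_0:=\lceil C_1\theta\log M\rceil$. Suppose that chunk $j$ is live throughout $[t,t+U]$, that $|S_j(t)|\ge M^\alpha$, and that $h_v(t)\ge a$ outside a small set. Given the past, the expected number of peers $z$ with*
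$$z\notin S_j(t+U)\qquad\text{and}\qquad h_z(t+U)<a+\varsigma'U$$
*is at most $M^{1-\theta+o(1)}$. Under pure LDF, the same holds for $j=0$ with $h^+$ in place of $h$.*

*Proof of Result 4.* Put $\theta_0=\nu_E/(\nu-1)\in(0,1)$. Choose $\theta\in(\theta_0,\min\{1,2\theta_0\})$ and $\alpha\in(1-\theta,1-\theta_0)$. Call chunk $j$ *good* if $|S_j(j+t_1)|\ge M^\alpha$.

Since $B$ and $\delta$ are arbitrary, Lemmas 5 and 6 show that chunk $0$ is good whp. By stationarity and Markov's inequality, whp all but $o(\log M)$ chunks in any prescribed window of length $O(\log M)$ are good.

Say that the *lag* at an integer time $t$ is at most $y$ if $h_v(t)\ge t-y$ outside a small set. The lag is always at most $n$. Suppose that it is at most $y$ at time $t$. Apply Lemma 7, with $U=U_0$, to every good chunk $j\le t-t_1$ that is live at time $t+U_0$. There are at most $n$ such chunks. So whp, each $z$ outside a small set either has $h_z(t+U_0)\ge t-y+\varsigma'U_0$ or holds all these chunks. In the second case $h_z(t+U_0)\ge t-t_1-o(\log M)$. The lag at time $t+U_0$ is therefore at most
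$$\max\{y-(\varsigma'-1)U_0,\ t_1+2U_0\}.$$

Repeat this step $\lceil n/((\varsigma'-1)U_0)\rceil=O(1)$ times, ending at time $t_1$. We obtain whp $h_v(t_1)\ge-2U_0$ outside a small set.

Now put $U=n-1-t_1$, suppose that $U\ge U_0$, and apply Lemma 7 to chunk $0$ at time $t_1$. Whp a uniform peer $z$ either receives chunk $0$ or satisfies
$$h_z(n-1)\ge\varsigma'U-2U_0 .$$
By (1), whp $z$ holds no chunk of age below $(1-\theta)t_1$ at time $n-1$, and so
$$h_z(n-1)\le U+\theta t_1 .$$
These inequalities are incompatible once $(\varsigma'-1)U>2U_0+\theta t_1$. Since $\lambda>1$ and $\theta<2\theta_0$, both conditions on $U$ hold when $x>1/\lambda+C_2(\varsigma)\theta_0$. Take $C=\varsigma C_2$. ∎

**Interpretation of Result 4.** Fix the degree distribution and let a proportion $\beta>0$ of the peers play EDF. As $\beta\downarrow0$ we have $\nu_E\to0$, so Results 1, 3 and 4 give
$$\lim_{\beta\downarrow0}b=\frac1{\varsigma(\nu-1)}<\frac1{\varsigma\log\nu}\le b\big|_{\beta=0}.$$

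For SchedMix, give a fixed proportion $\pi_1\in(0,1)$ of the peers a fixed degree $k_1\ge3$ and the label $E$. Give the others degree $k_2$ and the label $L$. As $k_2\to\infty$, we have $\nu_E=O(1/k_2)$ and $\nu=k_2-O(1)$. The buffer constant of SchedMix is then within a factor $1+O(1/k_2)$ of the best possible. Each pure strategy needs at least $(1-o(1))k_2/\log k_2$ times as much. This holds even if 99% of the peers play EDF.

### 3.5 Width of the LDF transition

Unlike EDF, pure LDF has no sharp threshold on the scale $\log M$.

**Result 5.** *Under pure LDF, if $1/\lambda<x<1/(\varsigma\log\nu)$, then $0<\liminf p\le\limsup p<1$.*

*Proof.* The upper bound is Result 3. For the lower bound, label all peers $L$, take $\theta$ small and $\alpha\in(1-\theta,1)$, and let $\tau$ be given by Lemma 6.

Consider the event that the ball of radius $R$ is a tree, all its outward paths are traversed during $(0,1)$, and no link out of the source rings during $[1,1+\tau]$. Its probability is bounded away from zero. On this event, at least $2^R$ peers at distance $R$ are launched at time $1$.

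Given the ball, the probability of simplicity has a positive limit that does not depend on $R$. So for large $R$, Lemma 6 gives $|S_0(t_1)|\ge M^\alpha$ with probability bounded away from zero in the simple graph.

Apply Lemma 7 with $h^+$, $a=0$ and $U=n-1-t_1$. Almost every peer that misses chunk $0$ has $h_z^+(n-1)\ge\varsigma'U$. By (1), almost every peer has $h_z^+(n-1)\le U+\theta t_1$. For small $\theta$ these are incompatible, so almost every peer receives the chunk. ∎

## 4 Related Work

Zhou et al. [15] derived mean-field recursions for EDF and LDF on a full mesh, and combined the two rules within each buffer. Ying et al. [14] obtained buffer asymptotics from these recursions and found an order-optimal hybrid. KhudaBukhsh et al. [10] added the graph and proposed mixing the rules across peers. These analyses assume independence between buffers, which removes the convoys studied here.

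On complete graphs, Bonald et al. [4] proved that pushing the latest useful chunk achieves the optimal rate, with a delay that is optimal up to an additive constant. Sanghavi et al. [12] alternate newest-first pushes with oldest-first pulls, and come within a constant factor of the optimal dissemination time. The idea that the two priorities complement each other is thus an established one.

The closest question to ours is that of Gopalan and Stolyar [7]. They prove stability results for oldest-useful dissemination, which is EDF without deadlines. They also conjecture that its slowdown relative to an isolated packet has a finite limit on the complete graph with a source at every node. Result 2 determines the analogous ratio for the buffer length on sparse random graphs with one source, namely $\varsigma(\nu-1)/((\varsigma-1)\log\nu)$. It does not address their conjecture. We know of no earlier exact buffer constant for either rule on such graphs.

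Several tools are borrowed. The single-chunk time $\log M/\lambda$ is the first-passage time studied by Bhamidi et al. [2]. The counting argument in Lemmas 3(b) and 7 is a Poisson version of the pipelining argument for flooding, which goes back to Topkis [13]. Along an LDF path, a tagged chunk is a second-class particle of a zero-range process [1]. The division into early and late sites in Lemma 5 follows the competition interface of Ferrari and Pimentel [5].

## 5 Discussion

On the networks considered here, mixing changes the leading term of the buffer requirement. The pure strategies need a delay proportional to the hop distance, while suitable mixtures approach the first-passage time.

The constant for EDF is exact. Our two bounds for LDF agree only as $\varsigma\to\infty$, and those for mixtures only as $\nu_E\to0$. The constant $C(\varsigma)$ is large, and the loss that Result 3 guarantees is very small, so we make no numerical claim about small swarms. We have not treated a server that changes peers, unbounded degrees, or $\varsigma\le1$. In particular, the simulation settings of [10] lie outside our assumptions.

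## Appendix

### A.1 The network

*Proof of Lemma 1.* We work in the pairing model.

(a) Explore from a peer, generation by generation. Only $O(\sqrt M)$ half-edges are used. Each pairing therefore creates at most $\Delta$ free half-edges, with conditional mean at most $\nu+o(1)$. Let $Z\ge\log^2M$. By the Azuma–Hoeffding inequality, a generation of at most $Z$ free half-edges is followed by one of at most $(\nu+\gamma)Z$, except with probability $e^{-c\log^2M}$. Take a union bound over peers and generations.

(b) A connected set with $s$ peers and at least $s-1+e$ edges can be found by choosing a root, choosing which half-edges to follow to build a spanning tree, and choosing $e$ further half-edges that pair inside the set. For $s\le M^{1-\eta}$, the probability that such a set exists is thus at most $M4^{\Delta s}(\Delta M^{-\eta})^e$. This is at most $M^{-2}$ when $e\ge C_0(1+s/\log M)$ and $C_0$ is large. Sum over $s$.

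(c) Let $\psi$ be the binary entropy function, in natural logarithms. For $u\le H/2$, put $\Psi=H\psi(u/H)\ge u$. Since degrees are at least three, at most $e^{\Psi/3}$ sets have volume $u$. If fewer than $u/100$ edges leave such a set, then some $u'\ge0.99u$ of its half-edges pair among themselves. There are at most $e^{u\psi(0.01)}\le e^{0.06\Psi}$ choices for them, each of probability
$$\binom{H/2}{u'/2}\Big/\binom H{u'}\le\binom H{u'}^{-1/2}\le\sqrt{H+1}\,e^{-0.495\Psi}.$$
The total is at most $\sqrt{H+1}\,e^{-u/10}$. Sum over $u\ge\log^2M$. ∎

*Proof of Lemma 2.* Let $r\le\log^2M$. Each interior vertex of a path is specified by an ordered pair of half-edges at one peer, in at most $(\nu+o(1))H$ ways. Each pairing has probability $(1+o(1))/H$. So the expected number of paths of length $r$ from a given peer is $O((\nu+o(1))^r)$, with an extra factor $1/M$ if the last peer is prescribed.

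A path is traversed with probability $\mathrm P(\mathrm{Poi}(\varsigma t)\ge r)$, and for $y>1$,
$$\sum_r y^r\,\mathrm P(\mathrm{Poi}(\varsigma t)\ge r)\le\frac y{y-1}e^{\varsigma t(y-1)} .$$
Longer paths contribute at most $\sum_{r>\log^2M}(\Delta\varsigma t)^r/r!=o(1/M)$. ∎

### A.2 Tandem queues and convoys

*Proof of Lemma 3.* Both parts follow by induction on $m+i$. For (a), the $m$-th crossing of link $i$ by the given chunks comes after its $(m-1)$-th crossing and after the $m$-th crossing of link $i-1$. For (b), just before $D(m,i)$ we have $f_{v_{i-1}}\ge a+m$ and $f_{v_i}\ge a+m-1$. Hence $f_{v_i}\ge a+m$ after that ring. ∎

*Proof of Lemma 4.* Put $R=\lceil e^2\Delta\varsigma\delta_0\log M\rceil$. Choose $\delta_0$ so that $4RC_0\le\log M$ and Lemma 1(a) applies up to radius $R$. Choose $L_0$ so that $\Delta e^{-c_\gamma L_0}\le1/2$.

We first enlarge $S$ to a set $S'$. An *exit path* is a path with only its first vertex in $S'$. Starting from $S'=S$, as long as some peer is the end of two distinct exit paths of length at most $R$, add both paths to $S'$.

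Each step adds at most $2R$ vertices, and adds more edges than vertices. After $y$ steps, Lemma 1(b) therefore gives $y-1\le C_0(1+|S'|/\log M)$. Together with $|S'|\le|S|+2Ry$, this yields
$$|S'|\le2|S|+4R(1+C_0).$$
By induction $S'$ stays far below $M^{1-\eta}$, so Lemma 1(b) applies at every step and the procedure stops.

Suppose that $v\notin S'$ receives all $L$ chunks by time $t+T$. Each arrived along an exit path during $(t,t+T]$. Either one of these paths is longer than $R$, or they all coincide. We count such peers $v$ in three groups.

- The expected number of traversed exit paths longer than $R$ is at most $|S'|\sum_{r>R}(e\Delta\varsigma T/r)^r\le|S'|$.
- By Lemma 3(a) and (3), the expected number of exit paths longer than $\rho$ that carry all $L$ chunks is at most $|S'|\sum_{r>\rho}C\Delta^re^{-c_\gamma Lr}=O(|S'|)$.
- All remaining peers lie within distance $\min\{\rho,R\}$ of $S'$. There are at most $|S'|(\nu+\gamma)^\rho\log^3M$ of them.

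Since $|S'|=O(|S|\log M)$, the lemma follows. ∎

### A.3 Leaving the convoy

*Proof of Lemma 5.*

**Step 1: reduction to a tree.** Balls of fixed radius converge in law to those of a Galton–Watson tree. The root has type law $\pi$. Every other vertex has type law $q$ and one child fewer than its degree.

Fix $R$. Call an integer $t$ *clean* if $W_v(t-1)<t$ for every $v$ in the first $R$ generations. This event has positive probability. Indeed, for large $K$ the event that all $W_v(t-1-K)<t-1$ has positive probability and depends only on clocks before $t-1$. It then suffices that during $(t-1,t)$ every outward link rings $K$ times, one generation after another. By ergodicity, clean times are almost surely unbounded in both directions.

Define the *tree swarm* by starting at a clean time with all earlier chunks everywhere, using only outward links and no deadlines. Its buffers are full again just before each later clean time. The definition is therefore independent of the starting time and consistent in $R$, and every chunk reaches every vertex.

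By (4), the real swarm also has full buffers in the ball just before a clean time. From the last clean time before $0$ until any fixed time, the two swarms agree in the ball whp. To see this, note that the distance a chunk can travel in this period is tight, and that every ball of fixed radius is whp a tree. So whp no chunk returns to the ball through a cycle.

It thus suffices to find launched vertices in the tree swarm. Call a vertex a *record* if it receives chunk $0$ before any newer chunk.

**Step 2: choosing a path.** An *LDF path* is a descending path whose vertices after the first all play LDF. Call a vertex *fertile* if an infinite LDF path starts there. The LDF descendants of a vertex form a branching process with bounded offspring and mean $\nu_L>1$. Put $c=\frac12\log\nu_L$.

By the Kesten–Stigum theorem and the law of large numbers, the following holds with probability tending to one as $s\to\infty$. Among the ends of the LDF paths of length $s$ from a fertile vertex, at least $e^{cs}$ are fertile and at least $e^{cs}$ have an EDF child. The second statement uses $\nu_E>0$.

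Fix a fertile vertex $o$. Let $A_m$ be the time at which it receives its $m$-th chunk of index at least $0$, so that $A_m\ge m-1$. Use these release times in (2) on every path descending from $o$. This attaches weights $w_e(m)$ to each link $e$ below $o$. Given the tree and $(A_m)$, they are independent exponentials of rate $\varsigma$. On an LDF path, $D(m,i)$ is the time at which vertex $i$ receives its $m$-th such chunk, because older chunks have lower priority.

Put $\sqrt\xi=\min\{c,1\}/20$ and $\kappa_i=(N+2-i)\xi$ for $0\le i\le N$. Since $\varsigma>1$, we can fix $N\ge1$ so large that
$$\varsigma\kappa_0\ge(\sqrt{\kappa_0}+1)^2+1.\tag{5}$$
For a large integer $r$, put $r_i=2^ir$, $m_i=\lfloor\kappa_ir_i\rfloor$ and $P_i=(m_i,r_i)$. Then $m_{i+1}-m_i=(\kappa_{i+1}-\xi)r_i+O(1)$, and
$$\begin{aligned}g(P_{i+1})-g(P_i)-g(P_{i+1}-P_i)&=2r_i\big(2\sqrt{\kappa_{i+1}}-\sqrt{\kappa_i}-\sqrt{\kappa_{i+1}-\xi}\big)+O(1)\\&\le2\sqrt\xi\,r_i+O(1).\end{aligned}\tag{6}$$

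Build an LDF path from $o$ in stages. For $i=0,\dots,N-1$, extend it to the fertile vertex at depth $r_i$ whose incoming link has the largest weight $w_e(m_i)$. Finally, extend it to depth $r_N$ and append an EDF child $v$, choosing the extension whose last link has the largest weight $w_e(1)$. Call this last weight $w_*$.

For the rest of Steps 2 and 3, all estimates hold with probability tending to one as $r\to\infty$. Stage $i$ has at least $e^{cr_i/2}$ candidates, so
$$\varsigma w(P_i)\ge cr_i/3\quad(i<N),\qquad \varsigma w_*\ge cr_N/3.\tag{7}$$
The selection examines no other weight of the chosen path. Those weights therefore remain independent exponentials, and (3) applies to them.

**Step 3: $v$ is a record.** We first claim that
$$\varsigma D^-(P_i)\ge g(P_i)+r-o(r),\qquad 0\le i\le N.\tag{8}$$
For $i=0$ this follows from $D^-(P_0)\ge A_{m_0}\ge m_0-1$ and (5). For the induction step, consider lattice paths through $P_i$. By (3),
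$$\varsigma D^-(P_{i+1})\ge\varsigma D^-(P_i)+\varsigma w(P_i)+g(P_{i+1}-P_i)-o(r).$$
Since $2\sqrt\xi<c/3$, the gain (7) covers the deficit (6). This proves (8).

Let $K_l$ be the position of chunk $0$ in the order of arrival, at depth $l$, of the chunks of index at least $0$. Call a site $(m,l)$ *early* if $m\le K_l$, and *late* otherwise.

At an early site, the maximum in (2) is attained at an early predecessor. This is clear if $m\le K_{l-1}$. If $K_{l-1}<m\le K_l$, then $D(m,l-1)\le D(m-1,l)$. For otherwise the first $m-1$ chunks to reach depth $l-1$, which include chunk $0$, would all cross link $l$ before another arrived, giving $K_l\le m-1$.

Following maximising predecessors from an early site thus uses only early sites, and ends at a release time of at most $A_{K_0}$. This time is finite and does not depend on $r$.

Suppose that $P_0,\dots,P_{i-1}$ are late and $P_i$ is early. Then $D^-(P_i)$ collects none of the selected weights, and (3) gives $\varsigma D^-(P_i)\le g(P_i)+o(r)$. This contradicts (8). By induction, all the $P_i$ are late.

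In particular $K_{r_N}<m_N$. The same backtracking from the early site $(K_{r_N},r_N)$ shows that chunk $0$ reaches the parent of $v$ by time $(g(P_N)+o(r))/\varsigma$. By the law of large numbers, the first chunk of index at least $0$ arrives there no earlier than $(r_N-o(r))/\varsigma$. As $\kappa_N=2\xi$, the gap between these two arrivals is at most
$$\frac{(2\xi+2\sqrt{2\xi})r_N+o(r)}{\varsigma}<\frac{cr_N}{3\varsigma}\le w_* .$$
So the link into $v$ stays silent from the first of these arrivals until chunk $0$ is available. Since $v$ plays EDF, it is a record.

**Step 4: many launches.** Fix $B'$. A sufficiently deep generation $R_0$ contains $B'$ fertile vertices with probability as close to one as we wish. Apply Steps 2 and 3 below each of them, with the same large $r$. This gives $B'$ distinct records in generation $R=R_0+r_N+1$, again with probability as close to one as we wish.

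Condition on the tree and the clocks of the earlier generations. By the strong Markov property, the link into each record stays silent for time $\tau$ after delivering chunk $0$ with probability $e^{-\varsigma\tau}$, independently of the others. Such a record is launched. Take $B'$ large in terms of $B,\tau,\delta$, and then take $T$ large. ∎

### A.4 Free spreading

*Proof of Lemma 6.* For $\ell\in\mathbb N$, put
$$\tau=\frac{\ell}{\varsigma\nu_L},\qquad u=\mathrm P(\mathrm{Poi}(\varsigma\tau)\ge\ell),\qquad \mu=\nu_L^\ell\,u(1-u).$$
Markov's inequality gives $\mu\le e^{\lambda\tau}$. Stirling's formula gives $(\log\mu)/\tau\to\varsigma(\nu_L-1)$ as $\ell\to\infty$. Fix $\ell$ and a small $\delta>0$ with
$$(1-\delta)\frac{\log\mu}{\lambda\tau}-\delta>\alpha .\tag{9}$$
Put $t_0=(1-\delta)\log M/\lambda$ and $J=\lfloor(t_0-T)/\tau\rfloor$.

A *chain* is a path $y_0,\dots,y_{J\ell}$ with $y_0=v_i$ for some $i$, whose other vertices are LDF peers outside the ball. Put $I_a=(\sigma_i+a\tau,\sigma_i+(a+1)\tau]$. The block from $y_{a\ell}$ to $y_{(a+1)\ell}$ is *open* if it is traversed during $I_a$ but not during $I_{a+1}$. A chain is open if all its blocks are.

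**There are many open chains.** Explore block by block. The individuals of generation $a$ are free half-edges reached after $a$ open blocks, and we start with one at each $v_i$. On the limiting tree, their offspring numbers are independent and bounded, with mean $\mu$.

Fix $\mu'\in(1,\mu)$ with $(\mu')^J\ge\mu^JM^{-\delta/2}$, and retain $\lceil B(\mu')^a\rceil$ individuals in generation $a$. The exploration exposes $O(\mu^J)=o(M)$ edges. Each individual's offspring can therefore be coupled to the limiting law, with conditional failure probability $o(1)$. Here we count as a failure any pairing with a peer already seen, and stop exploring that individual when it occurs.

Each failure costs a bounded number of individuals of the next generation. By the Azuma–Hoeffding inequality, $Z$ individuals have at least $\mu'Z$ offspring, except with probability $2e^{-c'Z}$, where $c'>0$ does not depend on $B,R,T$. Put $\delta_B=2\sum_{a\ge0}e^{-c'B(\mu')^a}$. Except with probability $\delta_B+o(1)$, there are at least
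$$\mu^JM^{-\delta/2}/\Delta\tag{10}$$
open chains with distinct ends.

**Few open chains are spoiled.** Call a chain *spoiled* if, during $(0,t_0]$, some path from a peer of the ball or the chain to another peer of the chain is traversed, using no edge of the ball or the chain.

Given that a chain is present and open, Lemma 2 bounds the probability that it is spoiled by $O(\log^2M)M^{-1+o(1)}e^{\lambda t_0}=M^{-\delta+o(1)}$. The path count in that lemma, restricted to LDF peers, bounds the expected number of open chains by $\mu^JM^{o(1)}$. By Markov's inequality, whp the number of spoiled open chains is less than half of (10).

**The other chains deliver chunk $0$.** On an unspoiled chain, until time $t_0$, a newer chunk can reach $y_l$ with $l\ge1$ only from $y_{l-1}$. Otherwise, tracing its route back towards the source would produce a spoiling path.

Suppose that $y_{a\ell}$ holds chunk $0$ at the start of $I_a$ and no newer chunk at its end. For $a=0$ this is the launch condition. No later peer of the chain holds a newer chunk during $I_a$. Since these peers play LDF, the traversal of the block delivers chunk $0$ to $y_{(a+1)\ell}$.

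If $a+1<J$, a newer chunk could reach $y_{(a+1)\ell}$ by the end of $I_{a+1}$ only by crossing the whole block during $I_{a+1}$. Openness excludes this. By induction, the end of the chain has chunk $0$ by time $t_0$.

Thus $|S_0(t_1)|$ is at least half of (10), which exceeds $M^\alpha$ by (9). ∎

### A.5 Finishing

*Proof of Lemma 7.* Let $Y$ be the small exceptional set. Let $V_i$ consist of the peers joined to $S_j(t)\setminus Y$ by a path of length at most $i$ that avoids $Y$. Put $u_i=\min\{\operatorname{vol}(V_i),H-\operatorname{vol}(V_i)\}$.

As long as $u_i\ge200\operatorname{vol}(Y)+M^{1-\theta}$, Lemma 1(c) gives
$$\operatorname{vol}(V_{i+1})-\operatorname{vol}(V_i)\ge u_i/100-\operatorname{vol}(Y)\ge u_i/200 .$$
The volume of $V_0$ is above this threshold, because $\alpha>1-\theta$. So the volume grows geometrically up to $H/2$, and the complement then shrinks geometrically. For $\rho=\lceil500\theta\log M\rceil$, the complement of $V_\rho$ is small.

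For $z\in V_\rho$, take a path as above. Apply Lemma 3(b), with all release times equal to $t$, to the second admissible family. For the statement about pure LDF, use the third family. With $m=\lceil\varsigma'U\rceil$, the probability that $z$ has both properties in the lemma is at most $\mathrm P(G(m,\rho)>\varsigma U)$.

Choose $\gamma\in(0,1)$ with $(1+\gamma)^2\varsigma'<\varsigma$. Then choose $C_1$, depending only on $\varsigma$, so large that for $U\ge U_0$ and large $M$,
$$g(m,\rho)\le(1+\gamma)\varsigma'U\qquad\text{and}\qquad c_\gamma\sqrt{m\rho}\ge\theta\log M .$$
By (3), the probability above is at most $CM^{-\theta}$. Summing over $z$ completes the proof. ∎

## References

[1] G. Amir, O. Busani, P. Gonçalves, and J. B. Martin, "The TAZRP Speed Process," arXiv:1911.06504.

[2] S. Bhamidi, R. van der Hofstad, and G. Hooghiemstra, "First Passage Percolation on Random Graphs with Finite Mean Degrees," *Ann. Appl. Probab.*, vol. 20, 2010.

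[3] B. Bollobás, "A Probabilistic Proof of an Asymptotic Formula for the Number of Labelled Regular Graphs," *European J. Combin.*, vol. 1, 1980.

[4] T. Bonald, L. Massoulié, F. Mathieu, D. Perino, and A. Twigg, "Epidemic Live Streaming: Optimal Performance Trade-Offs," in *ACM SIGMETRICS*, 2008.

[5] P. A. Ferrari and L. P. R. Pimentel, "Competition Interfaces and Second Class Particles," *Ann. Probab.*, vol. 33, 2005.

[6] P. W. Glynn and W. Whitt, "Departures from Many Queues in Series," *Ann. Appl. Probab.*, vol. 1, 1991.

[7] A. Gopalan and A. L. Stolyar, "Data Flow Dissemination in a Network," arXiv:2110.09648.

[8] R. van der Hofstad, *Random Graphs and Complex Networks*, vol. 2. Cambridge University Press, 2024.

[9] K. Johansson, "Shape Fluctuations and Random Matrices," *Comm. Math. Phys.*, vol. 209, 2000.

[10] W. R. KhudaBukhsh, J. Rückert, J. Wulfheide, D. Hausheer, and H. Koeppl, "A Comprehensive Analysis of Swarming-based Live Streaming to Leverage Client Heterogeneity," arXiv:1812.11439.

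[11] M. Ledoux and B. Rider, "Small Deviations for Beta Ensembles," *Electron. J. Probab.*, vol. 15, 2010.

[12] S. Sanghavi, B. Hajek, and L. Massoulié, "Gossiping with Multiple Messages," *IEEE Trans. Inform. Theory*, vol. 53, 2007.

[13] D. M. Topkis, "Concurrent Broadcast for Information Dissemination," *IEEE Trans. Software Eng.*, vol. 11, 1985.

[14] L. Ying, R. Srikant, and S. Shakkottai, "The Asymptotic Behavior of Minimum Buffer Size Requirements in Large P2P Streaming Networks," arXiv:0909.0763.

[15] Y. Zhou, D.-M. Chiu, and J. C. S. Lui, "A Simple Model for Chunk-Scheduling Strategies in P2P Streaming," *IEEE/ACM Trans. Networking*, vol. 19, 2011.
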